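\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\PSB}{PSB}
\DeclareMathOperator{\PYR}{PYR}
\DeclareMathOperator{\PATH}{PATH}

\begin{document}
\title{On the chromatic number of the polytope\\ of pyramidal tours with step-backs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Chromatic number of the polytope of pyramidal tours with step-backs}
\institute{}
\maketitle

\begin{abstract}
A pyramidal tour goes from city $1$ to city $n$ through increasing cities and comes back through decreasing ones. In a pyramidal tour with step-backs, disjoint pairs of consecutive cities may also be passed in reverse order. The convex hulls of these two classes of tours in the complete digraph are the polytopes $\PYR(n)$ and $\PSB(n)$. Their 1-skeletons are known to have clique number $\Theta(n^2)$.

We prove that both 1-skeletons have chromatic number $n^{(1/4+o(1))\log_2 n}$. The same holds for the polytope of source--sink paths in the complete acyclic digraph on $n$ nodes, the Chan--Robbins--Yuen polytope. We also study colorings of tours by their length. For both $\PYR(n)$ and $\PSB(n)$, the least $W$ such that some distance matrix (not necessarily symmetric) with entries in $\{0,\dots,W\}$ gives different lengths to every two adjacent tours is $n^{(1/2+o(1))\log_2 n}$.
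\end{abstract}

\section{Introduction}

The vertices and the one-dimensional faces of a polytope $P$ form a graph, its 1-\textit{skeleton}. We study two characteristics of this graph for polytopes whose vertices are tours on $n$ cities: the chromatic number and the tie-breaking number. We write $\log$ for $\log_2$ and $[N]$ for $\{1,\dots,N\}$.

The \textit{chromatic number} $\chi(P)$ is the least number of colors in a coloring of the vertices in which adjacent vertices get different colors. It is at least the clique number $\omega(P)$. Colorings and independent sets have been studied for the associahedron \cite{Addario2026,Oum2026} and for the Birkhoff polytope, where they bound the alphabet size of maximally recoverable codes \cite{Kane2017}.

We call a distance matrix, not necessarily symmetric, \textit{tie-free} for $P$ if every two adjacent tours have different lengths. Such a matrix orients all edges of the 1-skeleton, so an algorithm that moves along edges never meets a neighbor of equal length, and every face has a unique optimal tour. The \textit{tie-breaking number} $\kappa(P)$ is the least $W$ for which there is a tie-free matrix with entries in $\{0,\dots,W\}$. The tour length is then a proper coloring, and hence
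\[\omega(P)\le\chi(P)\le n\,\kappa(P)+1.\]

For the polytopes of pyramidal tours, with or without step-backs, the clique number is $\Theta(n^2)$ \cite{Bondarenko2018,Nikolaev2022}. We ask whether polynomially many colors suffice as well. They do not. Theorems~\ref{Theorem:chromatic} and~\ref{Theorem:ties} show that for both polytopes
\[\chi(P)=n^{(1/4+o(1))\log n},\qquad \kappa(P)=n^{(1/2+o(1))\log n}.\]

\section{Pyramidal tours and related polytopes}

We work in the complete digraph on the cities $1,\dots,n$, where $n\ge5$. A Hamiltonian tour $x$ is represented by the $0/1$-vector $\mathbf v(x)$ that marks its edges. A tour is \textit{pyramidal} if the cities increase on the way from $1$ to $n$ and decrease on the way back. In a \textit{pyramidal tour with step-backs}, disjoint pairs of consecutive cities may be inverted on either way; Section~\ref{Section:encoding} gives the exact description. The latter class is due to Enomoto, Oda, and Ota \cite{Enomoto1998}, and dynamic programming optimizes over either class in $O(n^2)$ time. The associated polytopes are
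\begin{align*}
\PYR(n)&=\operatorname{conv}\{\mathbf v(x)\mid x\text{ is a pyramidal tour}\},\\
\PSB(n)&=\operatorname{conv}\{\mathbf v(x)\mid x\text{ is a pyramidal tour with step-backs}\}.
\end{align*}

Bondarenko and Nikolaev \cite{Bondarenko2018} studied adjacency, diameter, and clique number for pyramidal tours. For $\PSB(n)$, Nikolaev found an adjacency criterion \cite{Nikolaev2019}. From it he derived a linear-time adjacency test, the bound 4 on the diameter, and the estimate $\omega(\PSB(n))=\Theta(n^2)$ \cite{Nikolaev2022}. To our knowledge, the chromatic numbers of these polytopes have not been considered.

We need one more polytope. Take the digraph on the nodes $0,\dots,N+1$ with all edges $(u,v)$, $u<v$. Let $\PATH(N)$ be the convex hull of the characteristic vectors of its paths from $0$ to $N+1$. Up to an affine isomorphism this is the Chan--Robbins--Yuen polytope, a face of the Birkhoff polytope \cite{Chan2000,Meszaros2015}.

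The closest earlier work comes from coding theory. Gopalan et al.\ \cite[Lemma~14]{Gopalan2017} considered edge labelings under which internally disjoint paths with common ends have different sums. For the complete bipartite graph they obtained a lower bound $n^{\Omega(\log n)}$ on the size of the label group. Their idea is that paths with equal sums must meet, so one can fix a common node and pass to the longer side of it. Both of our lower bounds start from this idea. Carried over directly, it already gives $n^{\Omega(\log n)}$ for our polytopes, but with a constant smaller than $1/4$. Kane, Lovett, and Rao \cite{Kane2017} made the bound for the complete bipartite graph exponential by estimating the independence number of the Birkhoff polytope graph. From their constructions we borrow checksums taken over the levels of a binary subdivision. Weights of size $n^{O(\log n)}$ built level by level are also standard in the derandomization of the isolation lemma \cite{Fenner2016,Melkebeek2019}.

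The exact constants require three further arguments: a coloring whose subdivision adapts to the vertex being colored, an entropy estimate that loses only a constant factor at each halving, and a recursion on paths with few nodes that uses the additivity of length.

\section{Pyramidal encoding and states}\label{Section:encoding}

We use the pyramidal encoding of \cite{Nikolaev2019} in the following form. The cities $2,\dots,n-1$ are partitioned into \textit{cells}. A cell is one city or a pair of consecutive cities (a step-back), and has label $1$ or $0$. The tour leaves city $1$, passes the $1$-cells in increasing order, visits $n$, and returns through the $0$-cells in decreasing order. A pair $\{i-1,i\}$ is passed as $i,i-1$ if its label is $1$, and as $i-1,i$ if its label is $0$. Labeled partitions correspond bijectively to pyramidal tours with step-backs, and those without pairs correspond to pyramidal tours.

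For $2\le j\le n$ we define the \textit{state} of a tour $x$ at $j$ as the set of signed cities
\[
\sigma_j(x)=\{v^+\mid (u,v)\in x,\ u<j\le v\}\cup\{v^-\mid (v,u)\in x,\ u<j\le v\}.
\]
Its elements correspond bijectively to the edges of $x$ that cross the cut between $j-1$ and $j$. Table~\ref{Table:states} gives an example. The states determine the tour: for $u<v$, the edge $(u,v)$ belongs to $x$ iff $u+1$ is the least $j$ with $v^+\in\sigma_j(x)$, and likewise for $(v,u)$ and $v^-$.

\begin{table}[t]
\centering
\caption{States of the tour $\langle1,4,3,5,6,8,7,2\rangle$, which has the step-back $\{3,4\}$}
\label{Table:states}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c|c|c|c|c}
$j$&2&3&4&5&6&7&8\\ \hline
$\sigma_j$&$4^+,2^-$&$4^+,7^-$&$4^+,4^-,5^+,7^-$&$5^+,7^-$&$6^+,7^-$&$8^+,7^-$&$8^+,8^-$
\end{tabular}
\end{table}

Let $r_\varepsilon$ be the largest city of the first $\varepsilon$-cell contained in $[j,n-1]$, and let $r_\varepsilon=n$ if there is no such cell. The encoding gives
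\begin{equation}\label{Equation:state}
\sigma_j(x)=
\begin{cases}
\{j^+,j^-,r_1^+,r_0^-\},&\text{if }\{j-1,j\}\text{ is a cell, of either label},\\
\{r_1^+,r_0^-\},&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $r_0,r_1>j$, and in both cases $\min(r_0,r_1)\le j+2$.

We call an element of $\sigma_j(x)$ \textit{far} if its city is at least $j+3$. We give the six symbols $j^\pm,(j+1)^\pm,(j+2)^\pm$ the values $1,2,4,\dots,32$, and denote by $\nu_j(x)\in\{0,\dots,63\}$ the total value of those that lie in $\sigma_j(x)$. We shall use two properties.
\begin{itemize}
\item[(S1)] A state has at most one far element. The number $\nu_j(x)$ determines all other elements of $\sigma_j(x)$. It also determines whether there is a far element and its sign, because the two signs occur equally often.
\item[(S2)] A far element of $\sigma_j(x)$ with city $v$ is the far element of $\sigma_i(x)$ for all $j\le i\le v-3$.
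\end{itemize}

\section{Vertex adjacency}

For the upper bounds we need only a necessary condition for adjacency. It is a version of the exchange argument of \cite{Nikolaev2019}, and we prove it directly.

\begin{lemma}\label{Lemma:interval}
If $\mathbf v(x)$ and $\mathbf v(y)$ are adjacent in $\PSB(n)$, then
\[D(x,y)=\{j\mid\sigma_j(x)\ne\sigma_j(y)\}\]
is a nonempty interval of integers.
\end{lemma}

\begin{proof}
The set is nonempty because the states determine the tour. Let $x_{\ge j}$ be the set of edges of $x$ with both ends at least $j$, and let $x_{<j}$ be the set of its other edges. The set $x_{<j}$ determines $\sigma_i(x)$ for $i\le j$. The set $x_{\ge j}$ determines $\sigma_i(x)$ for $i\ge j$, since $\sigma_i(x)$ records which cities of $[i,n]$ have no predecessor, or no successor, in $[i,n]$.

Suppose that $i<j<i'$, where $i,i'\in D(x,y)$ and $j\notin D(x,y)$. At $j$ the two tours fall under the same case of (\ref{Equation:state}), with the same $r_0$ and $r_1$. Therefore the cells of $x$ that begin before $j$, together with the cells of $y$ contained in $[j,n-1]$, encode a tour $z$ with edge set $x_{<j}\cup y_{\ge j}$. In the same way we get a tour $z'$ with edge set $y_{<j}\cup x_{\ge j}$. The states at $i$ and $i'$ show that $z,z'\notin\{x,y\}$. Since $\mathbf v(x)+\mathbf v(y)=\mathbf v(z)+\mathbf v(z')$, the vertices $\mathbf v(x)$ and $\mathbf v(y)$ are not adjacent. \qed
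\end{proof}

The \textit{level} $\ell(j)$ of a positive integer $j$ is the largest $\ell$ such that $2^\ell$ divides $j$. Between two integers of equal level there is one of higher level. Hence a finite nonempty interval of positive integers has a unique element of maximum level, which we call its \textit{top}.

We identify a vertex of $\PATH(N)$ with the set $A\subseteq[N]$ of inner nodes of its path. The next fact is standard.

\begin{lemma}\label{Lemma:path}
Distinct sets $A,B$ are adjacent in $\PATH(N)$ iff no element of $A\cap B$ lies between two elements of $A\triangle B$.
\end{lemma}

\begin{proof}
If such an element exists, we exchange the parts of the paths that follow it and obtain two other paths with the same sum of characteristic vectors. Otherwise the paths separate once and merge once, so their union contains no third path. Setting all coordinates outside the union to zero gives a face with two vertices. \qed
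\end{proof}

\begin{lemma}\label{Lemma:faces}
The polytope $\PYR(n)$ is a face of $\PSB(n)$. For $N=\lfloor(n-3)/2\rfloor$, the polytope $\PATH(N)$ is affinely isomorphic to a face of $\PYR(n)$.
\end{lemma}

\begin{proof}
By (\ref{Equation:state}), a tour has at least two edges in the cut between $j-1$ and $j$, with equality for all $j$ exactly when it is pyramidal. This proves the first claim.

Identify the nodes $0$ and $N+1$ with the cities $1$ and $n$, and the node $i\in[N]$ with the city $2i+1$. In $\PYR(n)$, set to zero the coordinate of every ascending edge that has an end outside these $N+2$ cities. The vertices of the resulting face are the tours $x_A$, $A\subseteq[N]$, that ascend along the path $A$. Let $a_i$ be the sum of the coordinates of the ascending edges that enter the city $2i+1$, where $i\in[N]$. On the face, the edge $(2i+2,2i)$ has coordinate $a_i$, the edges $(2i+2,2i+1)$ and $(2i+1,2i)$ have coordinate $1-a_i$, and all other descending edges have constant coordinates. So the projection onto the ascending edges is an affine isomorphism of the face with $\PATH(N)$. \qed
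\end{proof}

\section{Chromatic number}

We begin with the path polytope.

\begin{theorem}\label{Theorem:path}
The chromatic number of the 1-skeleton of $\PATH(N)$ satisfies
\[
\tfrac14\log^2N-O(\log N)\le\log\chi(\PATH(N))\le\tfrac14\log^2N+O(\log^{3/2}N).
\]
\end{theorem}

\begin{proof}
\textit{Upper bound.}
The color of a set $A$ will name one element of $A$, followed by the bitwise sum of the colors of the two sides of that element. An element of a set of density $2^{-c}$ can be named with about $c$ bits, and such a set is exhausted after $\log N-c$ halvings. This suggests the bound $c(\log N-c)\le\frac14\log^2N$. The density may change during the recursion, so we shall halve the interval and the set at the same time.

Put $\lambda=\log(N+1)$, $k=\lceil\sqrt\lambda\rceil$, $K=2^k$, and fix a prime $p$ with $N<p\le2N$. We consider pairs $(I,A)$, where $I\subseteq[N]$ is an interval, possibly empty, and $A\subseteq I$. The \textit{parameters} of the pair are $m=|I|+1$ and $L=|A|+1$. Removing a subset $S\subseteq A$ splits $I$ into $|S|+1$ intervals $I'$, some possibly empty. We call the pairs $(I',A\cap I')$ the \textit{gaps} of $S$. Their parameters $m',L'$ sum to $m$ and $L$, respectively.

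\textit{Step 1: a small set of candidates.}
We use linear hashing \cite{Carter1979}. A \textit{key} is a triple $\rho=(\alpha,\beta,t)\in\{0,\dots,p\}^3$. It defines the set
\[R_\rho(I)=\{v\in I\mid(\alpha v+\beta)\bmod p<t\}.\]
We claim that for $A\ne\emptyset$ there is a key such that $R=R_\rho(I)$ satisfies
\begin{equation}\label{Equation:key}
|R|\le256K^2\,\frac mL,\qquad L'\le\max\left(1,\frac LK\right)\ \text{ for every gap of }A\cap R.
\end{equation}
Note that the second condition forces $A\cap R\neq\emptyset$.

If $L\le64K^2$, we take $t=p$, so that $R=I$. Otherwise put $s=\lfloor L/(2K)\rfloor$. Then $s\ge32K$ and $L/(4K)\le s\le p$. Split $A$ into at most $4K$ groups of $s$ successive elements and a remainder of fewer than $s$ elements. Let $t=\lceil16Kp/s\rceil$ and $\theta=t/p$, so that $16K/s\le\theta\le32K/s\le1$.

Choose $\alpha,\beta$ independently and uniformly modulo $p$. The events $v\in R$, for $v\in I$, are pairwise independent and have probability $\theta$. By Chebyshev's inequality, $R$ misses a given group with probability at most $1/(\theta s)\le1/(16K)$. So it misses some group with probability at most $1/4$. By Markov's inequality, $|R|>2\theta m$ with probability at most $1/2$. Hence for some key, $R$ meets all groups and $|R|\le2\theta m\le256K^2m/L$. Every gap then has at most $2s-2$ elements of $A$, which gives (\ref{Equation:key}).

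\textit{Step 2: the coloring.}
Colors are binary words. A dot denotes concatenation, and $\oplus$ denotes the bitwise sum modulo 2 after padding the shorter word with zeros on the right. Two words are \textit{equivalent} if they coincide after such padding.

We define words $f(I,A)$ and, for nonempty $R\subseteq[N]$, words $g_R(I,A)$. Put $f(I,\emptyset)=0$. For $A\ne\emptyset$, take the lexicographically first key $\rho$ that satisfies (\ref{Equation:key}), write it as a word $\bar\rho$ of length $3\lceil\log(p+1)\rceil$, and put
\[f(I,A)=1\cdot\bar\rho\cdot g_{R_\rho(I)}(I,A).\]
For $v\in R$, let $\bar v$ be the position of $v$ in $R$, counted from zero and written with $\lceil\log|R|\rceil$ bits. Put
\[
g_R(I,A)=
\begin{cases}
0\cdot f(I,A),&\text{if }A\cap R=\emptyset,\\
1\cdot\bar v\cdot\bigl(g_R(I_{<v},A_{<v})\oplus g_R(I_{>v},A_{>v})\bigr),&\text{otherwise.}
\end{cases}
\]
Here the subscripts select the elements below or above $v$, and $v$ is the least element of $A\cap R$ among those that give the shortest word. The definition proceeds by induction on $|A|$: first the second case of $g_R$, then $f$, and then the first case of $g_R$. The color of $A\subseteq[N]$ is the equivalence class of $f([N],A)$.

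\textit{Step 3: the coloring is proper.}
Let $A,B\subseteq I$ be adjacent. We show by induction on $|A|+|B|$ that their words $f$ are inequivalent, and so are their words $g_R$ for every $R$.

First let both sets meet $R$, and suppose that the words $g_R$ are equivalent. Then they name the same element $v\in A\cap B$. By Lemma~\ref{Lemma:path}, the set $A\triangle B$ lies on one side of $v$, say on the left. The words for the right side are equal and cancel. So $g_R(I_{<v},A_{<v})$ and $g_R(I_{<v},B_{<v})$ are equivalent. But $A_{<v}$ and $B_{<v}$ are adjacent, which contradicts the induction hypothesis.

Next suppose that the words $f$ are equivalent. The first bit shows that both sets are nonempty. The keys coincide and define a set $R$ that meets both $A$ and $B$, and we are in the previous case.

Finally, if exactly one of $A,B$ meets $R$, the words $g_R$ differ in the first bit. If neither does, the claim for $g_R$ follows from the claim for $f$.

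\textit{Step 4: the length of the words.}
We use the theorem of Gilbert and Moore \cite{Gilbert1959}: for positive numbers $\pi_1,\dots,\pi_r$ with sum $1$, there is a full binary tree with $r$ leaves whose $i$-th leaf from the left has depth at most $\log(1/\pi_i)+2$.

Let $A\ne\emptyset$, and let $R$ be the set used in $f(I,A)$. We apply the theorem to the gaps of $A\cap R$ with the weights $\frac12(m'/m+L'/L)$. Each gap gets a depth
\begin{equation}\label{Equation:depth}
q\le\min\left(\log\frac m{m'},\ \log\frac L{L'}\right)+3.
\end{equation}
The inner nodes of the tree correspond to the elements of $A\cap R$, so the tree describes one way to choose the elements $v$ in the definition of $g_R$. The actual choice gives the shortest word. By induction on the tree, there is a gap $(I',A')$, of depth $q$, such that
\[|g_R(I,A)|\le q\,(1+\lceil\log|R|\rceil)+1+|f(I',A')|.\]
Together with (\ref{Equation:key}) this yields
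\begin{equation}\label{Equation:length}
|f(I,A)|\le q\left(\log\frac mL+2k+10\right)+|f(I',A')|+O(\lambda).
\end{equation}

Start from $([N],A)$ with $A\ne\emptyset$, and apply (\ref{Equation:length}) until the set is empty. We obtain parameters $(m_0,L_0),\dots,(m_h,L_h)$ with $m_0=N+1$ and $L_h=1$, and depths $q_0,\dots,q_{h-1}$. By (\ref{Equation:key}), $h\le\lambda/k+1$. Let $c$ be the maximum of $\log(m_i/L_i)$ over $i<h$, attained at $i=e$. We use the first term of the minimum in (\ref{Equation:depth}) for $i<e$, and the second for $i\ge e$. Both sums telescope:
\[\sum_{i<h}q_i\le\log\frac{m_0}{m_e}+\log\frac{L_e}{L_h}+3h=\lambda-c+3h.\]
Since $h,k=O(\sqrt\lambda)$, we conclude that
\begin{align*}
|f([N],A)|&\le(\lambda-c+3h)(c+2k+10)+O(h\lambda)\\
&\le\tfrac14(\lambda+3h+2k+10)^2+O(h\lambda)=\tfrac14\lambda^2+O(\lambda^{3/2}).
\end{align*}
Words of length at most $b$ form $2^b$ equivalence classes, so the upper bound follows.

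\medskip
\textit{Lower bound.}
Let $H(w,L)$ be the graph on the words in $[w]^L$ in which two words are adjacent if the positions where they differ form a nonempty interval. For $wL\le N$, we map a word $a$ to the set $\{(i-1)w+a_i\mid i\in[L]\}$. By Lemma~\ref{Lemma:path}, this embeds $H(w,L)$ in the 1-skeleton of $\PATH(N)$.

Let $w$ be larger than a suitable absolute constant, and put $\gamma=\log(w/4)$. We prove by induction on $L$, for $0\le L\le w/32$, that every independent set $F$ of $H(w,L)$ satisfies
\begin{equation}\label{Equation:independent}
|F|\le w^L(L+1)^{-\gamma}.
\end{equation}
This is clear for $L=0$. Let $L\ge1$, and suppose that $F$ violates (\ref{Equation:independent}).

\textit{Step 1: prescribed letters are rare.}
Prescribe the letters at $t\ge1$ positions. The other positions form $t+1$ intervals, some possibly empty. The length $L'$ of the longest one satisfies $L'+1\ge(L+1)/(t+1)$. If we fix all letters outside this interval, the corresponding words of $F$ form an independent set of $H(w,L')$. By induction, the number of words of $F$ with the prescribed letters is at most
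\[w^{L-t}(L'+1)^{-\gamma}\le w^{L-t}(t+1)^\gamma(L+1)^{-\gamma}<(t+1)^\gamma w^{-t}|F|.\]
Choose $a\in F$ uniformly, and let $p_{i,b}$ be the probability of the event $a_i=b$. Taking $t=1$, we get $p_{i,b}<1/4$. Taking $t=2$ and using $\log3<8/5$, we see that two distinct events of this kind occur together with probability at most $w^{-2/5}$. (Distinct events at the same position are disjoint.)

\textit{Step 2: counting agreements.}
As $F$ is independent, any two of its words, equal or not, agree in some position. The expected number of agreements between two independent random words of $F$ is therefore
\begin{equation}\label{Equation:agreements}
\sum_{i,b}p_{i,b}^2\ge1.
\end{equation}
We bound this sum in three parts.

The terms with $p_{i,b}\le8/w$ contribute at most $8L/w\le1/4$, because the sum of all $p_{i,b}$ is $L$.

Consider the terms with $8/w<p_{i,b}\le w^{-1/6}$. Subadditivity of entropy gives $\ln|F|\le-\sum p_{i,b}\ln p_{i,b}$, and hence
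\[\sum_{i,b}\left(p_{i,b}\ln(wp_{i,b})-p_{i,b}+\frac1w\right)\le\ln\frac{w^L}{|F|}<\gamma\ln(L+1)\le\log^2w.\]
Every summand is nonnegative, since $u\ln u-u+1\ge0$ for $u\ge0$. If $wp_{i,b}>8$, the summand is at least $p_{i,b}$, since $\ln8>2$. So these terms contribute at most $w^{-1/6}\log^2w$ to (\ref{Equation:agreements}).

The probabilities $p_{i,b}>w^{-1/6}$ have sum at most $2$. Otherwise we could select at most $3w^{1/6}$ of them with sum greater than $2$. By the Bonferroni inequality and Step~1, the union of the selected events would have probability at least $2-\frac92w^{1/3-2/5}>1$. Since $p_{i,b}<1/4$, these terms contribute at most $1/2$.

In total, the sum in (\ref{Equation:agreements}) is at most $3/4+w^{-1/6}\log^2w<1$. This contradiction proves (\ref{Equation:independent}).

Now take $L=\lfloor\sqrt{N/32}\rfloor$ and $w=32L$. For large $N$ we obtain
\[\log\chi(\PATH(N))\ge\log(8L)\log(L+1)\ge\tfrac14\log^2N-O(\log N),\]
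which completes the proof. \qed
\end{proof}

We now pass to tours. The reduction has to use a path polytope with about $n$ nodes. One node for each of the $\Theta(n^2)$ states would multiply the constant in the exponent by four.

\begin{theorem}\label{Theorem:chromatic}
For $P=\PYR(n)$ and for $P=\PSB(n)$, the chromatic number of the 1-skeleton satisfies
\[\tfrac14\log^2n-O(\log n)\le\log\chi(P)\le\tfrac14\log^2n+O(\log^{3/2}n).\]
\end{theorem}

\begin{proof}
\textit{Upper bound.}
By Lemma~\ref{Lemma:faces}, it suffices to color $\PSB(n)$. Call an index $j$ \textit{marked} in $x$ if $\sigma_j(x)$ has a far element whose city is exactly $j+3$. Put
\[A(x)=\{64(j-1)+\nu_j(x)\mid j\text{ is marked in }x\}\subseteq[64n].\]
An element of $A(x)$ determines its index $j$ and, by (S1), the whole state $\sigma_j(x)$. The color of $x$ consists of the color of $A(x)$ in an optimal coloring of $\PATH(64n)$ and of the checksums
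\[\sum_{j:\ \ell(j)=\ell}\nu_j(x)\bmod64,\qquad0\le\ell\le\log n.\]
We use at most $64n^6\chi(\PATH(64n))$ colors, which is within the required bound by Theorem~\ref{Theorem:path}.

Let $x$ and $y$ be adjacent. By Lemma~\ref{Lemma:interval}, $D=D(x,y)$ is a nonempty interval. The indices of the elements of $A(x)\triangle A(y)$ lie in $D$, and those of the elements of $A(x)\cap A(y)$ lie outside $D$. So if $A(x)\ne A(y)$, these sets are adjacent by Lemma~\ref{Lemma:path}, and the colors of $x$ and $y$ differ.

Suppose that $A(x)=A(y)$. By (S2), if $\sigma_j(x)$ has a far element with city $v$, then $v-3$ is the least marked index that is at least $j$. Together with (S1), this shows that $A(x)$ and $\nu_j(x)$ determine $\sigma_j(x)$. Consequently $\nu_j(x)\ne\nu_j(y)$ exactly when $j\in D$. The top of $D$ is the only element of its level in $D$, so the checksums of that level differ.

\medskip
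\textit{Lower bound.}
By Lemma~\ref{Lemma:faces}, both 1-skeletons contain the 1-skeleton of $\PATH(\lfloor(n-3)/2\rfloor)$, and Theorem~\ref{Theorem:path} applies. \qed
\end{proof}

\section{Tie-free distance matrices}

The subdivision in the proof of Theorem~\ref{Theorem:path} depends on the whole vertex, whereas a distance matrix fixes the contribution of each edge in advance. This restriction doubles the constant in the exponent.

\begin{theorem}\label{Theorem:ties}
For $P=\PYR(n)$ and for $P=\PSB(n)$, the tie-breaking number satisfies
\[\tfrac12\log^2n-O(\log^{3/2}n\,\log\log n)\le\log\kappa(P)\le\tfrac12\log^2n+O(\log n).\]
Moreover, under any real matrix that is tie-free for $P$, the tours of $P$ have at least $n^{(1/2-o(1))\log n}$ different lengths.
\end{theorem}

\begin{proof}
\textit{Upper bound.}
By Lemma~\ref{Lemma:faces}, it suffices to treat $\PSB(n)$. For an index $j$ of level $\ell$, put
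\[
\varphi_j(x)=\nu_j(x)+64\min(v-j,\ 2^\ell+3)
\]
if $\sigma_j(x)$ has a far element with city $v$, and $\varphi_j(x)=\nu_j(x)$ if it has none. Then $0\le\varphi_j(x)<2^{\ell+9}$. Each element of the state makes its own contribution to $\varphi_j(x)$ and comes from exactly one edge of $x$. Therefore $\varphi_j(x)=\sum_{e\in x}\varphi_j(e)$ for integers $0\le\varphi_j(e)<2^{\ell+9}$ that do not depend on $x$. We define the distances by
\[d(e)=\sum_{j=2}^nQ_{\ell(j)}\,\varphi_j(e),\qquad\text{where }\ Q_\ell=\prod_{i=\ell+1}^{\lfloor\log n\rfloor}2^{i+9}.\]
They are nonnegative integers not exceeding $nQ_{-1}=2^{\frac12\log^2n+O(\log n)}$.

Let $x,y$ be adjacent, let $j$ be the top of $D(x,y)$, and let $\ell$ be its level. All other elements of $D(x,y)$ have smaller level, so the lengths of the tours satisfy
\[d(x)-d(y)\equiv Q_\ell\,(\varphi_j(x)-\varphi_j(y))\pmod{2^{\ell+9}Q_\ell}.\]
It remains to exclude the equality $\varphi_j(x)=\varphi_j(y)$. It would imply $\nu_j(x)=\nu_j(y)$. As the states at $j$ differ, by (S1) they would have far elements with different cities. Both cities would be at least $j+2^\ell+3$, since the two minima are equal. By (S2), the states at $j+2^\ell$ would then differ as well. But $j+2^\ell$ has a higher level than $j$ and does not belong to $D(x,y)$. Hence $d$ is tie-free.

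\medskip
\textit{Lower bound.}
Consider a finite linearly ordered set of nodes with real weights on the pairs $u<v$. A \textit{path} is a nonempty set of nodes, and its weight is the sum over its pairs of successive nodes. The weighting is \textit{tie-free} if two distinct paths with the same first node, the same last node, and no other common node always have different weights. This property passes to subsets of the nodes.

A \textit{bundle} is a nonempty family of paths with a common first node, a common last node, and pairwise different weights. It is an $(L,M)$-\textit{bundle} if it has at least $M$ paths, each with at most $L$ nodes. For integers $m,L\ge2$ and a real $M>0$, we call the triple $(m,L,M)$ \textit{good} if every tie-free weighting on $m$ nodes has an $(L,M)$-bundle. For example, $(2,2,1)$ is good.

Let $(m,L,M)$ be good, let $k\ge1$, and put $K=2^k$. In Steps 1--4 we show that
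\begin{equation}\label{Equation:good}
\left(4Km,\ (2k+3)L,\ M\Bigl(\frac m{KL^2}\Bigr)^k\right)\quad\text{is good.}
\end{equation}
Fix a tie-free weighting on $4Km$ nodes.

\textit{Step 1: spreading a bundle.}
On any $2m$ nodes there is a random $(L,M)$-bundle $\mathcal B$ such that a uniformly chosen path $Y\in\mathcal B$ satisfies
\begin{equation}\label{Equation:spread}
\Pr(v\in Y)\le L/m\quad\text{for every node }v.
\end{equation}
Indeed, let $\mu$ be any probability distribution on the $2m$ nodes. Each of the $m$ lightest nodes has mass at most $1/m$. These nodes carry an $(L,M)$-bundle, and all its paths have mass at most $L/m$. Now apply the minimax theorem to the finite game in which one player picks a bundle, the other picks a node, and the payoff is the fraction of paths of the bundle that contain the node. This gives (\ref{Equation:spread}).

\textit{Step 2: a trace of intersections.}
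Choose nodes $s,t$ and sets $V_1,\dots,V_K$ of $2m$ nodes each, in the order $s<V_1<\dots<V_K<t$. In each $V_i$ independently, choose a pair $\xi_i=(\mathcal B_i,Y_i)$ as in Step~1. For $\xi=(\xi_1,\dots,\xi_K)$, let $X(\xi)$ be the weight of the path
\begin{equation}\label{Equation:concatenation}
\{s\}\cup Y_1\cup\dots\cup Y_K\cup\{t\}.
\end{equation}

For a nonempty interval $J\subseteq[K]$, we put two outcomes into the same $J$-\textit{class} if they have the same coordinates outside $J$ and the same value of $X$. For every $J$, fix a representative of each $J$-class. If $\xi^*$ represents the $J$-class of $\xi$, then
\begin{equation}\label{Equation:meet}
Y_i\cap Y_i^*\ne\emptyset\quad\text{for some }i\in J.
\end{equation}
Otherwise, consider the parts of the two paths (\ref{Equation:concatenation}) from the last node before the sets $V_i$, $i\in J$, to the first node after them. These parts would be distinct, share only their ends, and have equal weights, which is impossible.

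Let $J_1=[K]$. For $r=1,\dots,k$, let $i_r$ be the least index that satisfies (\ref{Equation:meet}) for $J=J_r$, and let $J_{r+1}$ be the half of $J_r$ that does not contain $i_r$. The interval $J_{k+1}$ consists of one index $i_{k+1}$. We call $(i_1,\dots,i_k)$ the \textit{trace} of $\xi$. It determines all $J_r$, and
\begin{equation}\label{Equation:trace}
J_r\cap\{i_1,\dots,i_{k+1}\}=\{i_r,\dots,i_{k+1}\}.
\end{equation}

Some trace occurs with probability at least $K^{-k}$. We fix such a trace and denote by $E$ the event that it occurs. By averaging, we can also fix the values of $\xi_i$ for all $i\notin\{i_1,\dots,i_{k+1}\}$ so that the conditional probability of $E$ is at least $K^{-k}$. From now on we condition on these values, but not on $E$. The $k+1$ \textit{free} coordinates remain independent and keep their distributions.

\textit{Step 3: many different weights.}
We claim that for every real $z$,
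\begin{equation}\label{Equation:value}
\Pr(E\text{ and }X=z)\le\frac1M\left(\frac{L^2}m\right)^k.
\end{equation}
Reveal $\xi_{i_1},\dots,\xi_{i_{k+1}}$ in this order. Just before $\xi_{i_r}$ is revealed, where $r\le k$, all coordinates outside $J_r$ are known by (\ref{Equation:trace}). Together with $z$, they determine at most one $J_r$-class. If there is none, the event in (\ref{Equation:value}) cannot occur. Otherwise the event requires $Y_{i_r}$ to meet the path $Y^*_{i_r}$ of the representative, which is already determined and has at most $L$ nodes. By (\ref{Equation:spread}), this has probability at most $L^2/m$.

At the last stage we first reveal the bundle $\mathcal B_{i_{k+1}}$. Its paths have common ends and different weights, so at most one of them gives $X=z$. That path is chosen with probability at most $1/M$. This proves (\ref{Equation:value}). Since $\Pr(E)\ge K^{-k}$, the weight $X$ takes at least $M(m/(KL^2))^k$ values as the free coordinates vary.

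\textit{Step 4: shortening the paths.}
Take one path (\ref{Equation:concatenation}) for each of these values. The nodes $s,t$ and the fixed paths $Y_i$ form at most $k+2$ stretches, which are separated by the free paths and are common to all the paths taken. In each stretch we keep only its first and last nodes. This changes all weights by the same amount. We obtain a bundle whose paths have at most
\[(k+1)L+2(k+2)\le(2k+3)L\]
nodes, and (\ref{Equation:good}) is proved.

\textit{Step 5: iteration.}
Put $N=\lfloor(n-3)/2\rfloor$, $\lambda=\log N$, $k=\lceil\sqrt\lambda\rceil$, and $h=\lfloor(\lambda-1)/(k+2)\rfloor$, where $n$ is large. Starting from $(2,2,1)$ and applying (\ref{Equation:good}) repeatedly, we get good triples $(m_j,L_j,M_j)$ with $m_j=2^{(k+2)j+1}$ and $L_j=2(2k+3)^j$. Here $m_h\le N$ and $kh=\lambda-O(\sqrt\lambda)$. Therefore
\begin{align*}
\log M_h&=k\sum_{j<h}\log\frac{m_j}{KL_j^2}\\
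&=k\bigl(k+2-2\log(2k+3)\bigr)\binom h2-k(k+1)h\\
&=\tfrac12\lambda^2-O(\lambda^{3/2}\log\lambda).
\end{align*}

Let $d$ be a real matrix that is tie-free for $P$. By Lemma~\ref{Lemma:faces}, there is a weighting of the pairs of nodes $0,\dots,N+1$ under which the length of each tour $x_A$ equals a constant plus the weight of $\{0\}\cup A\cup\{N+1\}$. If two paths $A,B\subseteq[N]$ have the same first and last nodes, the difference of their weights is thus $d(x_A)-d(x_B)$. If they are also distinct and have no other common node, they are adjacent by Lemma~\ref{Lemma:path}, and this difference is nonzero. So the weighting on $[N]$ is tie-free. It has a bundle of at least $M_h$ paths, and these give at least $M_h$ pyramidal tours of different lengths. This proves the last claim of the theorem.

If the entries of $d$ lie in $\{0,\dots,W\}$, there are at most $nW+1$ possible lengths. Hence $\kappa(P)\ge(M_h-1)/n$, as required. \qed
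\end{proof}

\section{Conclusion}

Table~\ref{Table:results} places the new estimates next to the known ones.

\begin{table}[h]
\centering
\caption{Characteristics of the polytopes $\PYR(n)$ and $\PSB(n)$}
\label{Table:results}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c}
Characteristic&Value for both polytopes&Source\\ \hline
Time to find an optimal tour&$O(n^2)$&see \cite{Enomoto1998}\\
Clique number&$\Theta(n^2)$&\cite{Bondarenko2018,Nikolaev2022}\\
Chromatic number&$n^{(1/4+o(1))\log n}$&Theorem~\ref{Theorem:chromatic}\\
Tie-breaking number&$n^{(1/2+o(1))\log n}$&Theorem~\ref{Theorem:ties}
\end{tabular}
\end{table}

The adjacency test and the clique number of these polytopes are polynomial, as is the optimization problem itself. The chromatic number does not follow this pattern: it exceeds every polynomial in the clique number. A second superpolynomial gap separates arbitrary colorings from colorings by a linear function, the best of which use $\chi(P)^{2+o(1)}$ colors. Step-backs affect neither of the leading constants $1/4$ and $1/2$. Our bounds do not determine the second-order terms of $\log\chi(P)$ and $\log\kappa(P)$.

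\end{document}
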